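# Recharging Bandits with Travel Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study recharging bandits whose arms lie in a metric space, so that switching arms takes time. Payouts are nondecreasing concave functions of the delay and are constant after Δ steps. For every symmetric metric, we give a constant-factor approximation to the optimal long-run average payout, in expected time polynomial in Δ and the input size. No PTAS exists unless P = NP. The algorithm follows from a structural theorem. Cuts bound how often a schedule can visit an arm within a window of a given length, and one periodic schedule meets these bounds up to a constant factor, for all arms and all lengths up to Δ at once. We derive consequences for several agents, patrolling games and learning.**

*The longest way round is the shortest way home.*

## I. Introduction

In the Recharging Bandits problem of Immorlica and Kleinberg [13], an arm pays more the longer it has been left alone. They give a PTAS for the planning problem and build a learning algorithm on it. Their model lets any arm follow any other immediately. This suits recommendation, but it omits the main constraint in another of their applications, patrolling: a ranger must walk from one site to the next.

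We add that constraint. Pulls of arms $u$ and $v$ must be at least $d(u,v)$ steps apart, where $d$ is a metric. The original model is the case in which all distances are 1. Travel creates two difficulties. The first is that pull frequencies, on which the relaxation in [13] is based, no longer predict payouts.

**Example I.1.** *Take $n$ arms at mutual distance $n$, each paying $\min\{t,n\}$ after delay $t$. A schedule can pull each arm with frequency $1/n$ and spend a vanishing fraction of its time traveling. Evenly spaced pulls at these frequencies would earn $n$ per step. No feasible schedule earns more than 1.*

The second is that a good schedule may need to use the same travel to serve many time scales.

**Example I.2.** *Start with an edge $ab$. In each of $k$ rounds, replace every edge by two parallel paths of two edges. An agent crosses between $a$ and $b$ along shortest paths, alternating between the two branches of every replaced edge. It visits each vertex created in round $i$ once every $\Theta(2^{k+i})$ steps. Yet a tour of the round-$i$ vertices alone takes $\Omega(2^{k+i})$ steps. Serving the rounds separately is therefore slower by a factor $\Omega(k)$.*

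**Cuts and schedules.** Summarize a schedule by the fraction of time $\mu(v)$ that it spends at each arm and the rate $x_{uv}$ at which it moves between each pair. Let $Z$ be a set containing $v$, and let $\delta Z$ be the set of pairs with exactly one end in $Z$. To pull $v$ during a window of $\tau$ steps, the agent must start the window in $Z$ or enter $Z$ during it. So the fraction of windows containing a pull of $v$ is at most

$$\kappa(v,\tau)=\min_{Z\ni v}\ \{\mu(Z)+\tau\,x(\delta Z)\}.\tag{1}$$

Our main result, Theorem III.2, is a converse. Given any $(\mu,x)$ that respects the time budget, and a bound $\Delta$, we construct one periodic schedule that achieves $\Omega(\kappa(v,\tau))$ for every $v$ and every $\tau\le\Delta$. The constant is absolute, and we do not optimize it. The construction does not look at the payouts.

This gives a constant-factor approximation for nondecreasing concave payouts in every symmetric metric (Theorem III.3). It also gives constant-factor approximations for any number of agents, for blocking bandits with travel, and for patrolling games with target-dependent attack times (Corollary III.4). All running times are polynomial in $\Delta$, the longest relevant delay.

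The proof organizes the arms into a tree of acyclic flows. We partition the space hierarchically and find a large outward flow in each cell. A cell buys its own flow only if this more than doubles the amount it inherits from larger cells. The rule makes the total cost telescope across scales, which captures the sharing in Example I.2. Acyclic flows can be halved repeatedly without losing connectivity, so they yield regular visits. Randomizing the halving spreads the time spent at arms evenly between those visits.

**Learning.** When the metric and $\Delta$ are known but the payouts are not, we obtain a constant fraction of the optimum with additive regret $\tilde O(\sqrt T)$ in the horizon $T$ (§VI).

We next describe related work. We know of no published constant-factor approximation for our problem in general metrics.

**Bandits with recharging or switching.** Without travel, planning is NP-hard [17]. It has a PTAS for concave payouts [13], and $(1-1/e)$-approximations for blocking [4] and general monotone payouts [20]. Guha, Munagala and Shi [11] approximate a class of restless bandits with separable switching costs. Guha and Munagala [10] treat metric costs for arms that do not change while idle. Le Ny, Dahleh and Feron [18] give a relaxation and a heuristic for restless bandits with general switching costs. The closest model to ours is the robot routing problem of Dimitrova et al. [8], in which geometrically saturating rewards are collected on a directed graph. Their algorithms take exponential time.

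**Patrolling and periodic routing.** Patrolling games on graphs are studied in [2, 19], and without travel in [15]. For minimizing weighted absence times, $O(\log n)$-approximations appear in [1, 14], and constant factors on trees in [22]. Bosman et al. [5] give logarithmic approximations for periodic replenishment and exhibit a separation in the spirit of Example I.2. Bosman and Olver [6] obtain $O(\log\log n)$ for inventory routing. These minimization problems require every site to be served. Our objective counts the fraction of windows served, and we make no claim about worst-case gaps.

**Techniques.** Our cells are a variant of Christ's dyadic cubes [7], and the doubling rule is a stopping-time argument of the kind familiar in harmonic analysis. We pay for shortcuts as in shallow-light trees [16]. We also use Euler partitions [9] and tour splitting [12].

## II. Model

There is a set $V$ of $n$ arms with a symmetric metric $d$. Distances between distinct arms are positive integers, and $d_{\max}\ge1$ bounds them. A *schedule* is a map $\iota:\mathbb N\to V\cup\{\perp\}$ such that $\iota(s)=u$, $\iota(t)=v$ and $s<t$ imply $t-s\ge d(u,v)$.

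Pulling $v$ after delay $t$ has expected payout $H_v(t)$. The delay of the first pull is measured from time 0. Each $H_v$ is concave and nondecreasing, has $H_v(0)=0$, and is constant for $t\ge\Delta$. It is given as a table. The *value* of a schedule is the limit superior of its average payout per step, and OPT is the supremum of the values.

Let $p_T(v,\tau)$ be the fraction of times $t\in[1,T]$ such that $v$ is pulled in $[t,t+\tau-1]\cap[1,T]$. For a periodic schedule, let $p(v,\tau)$ be its limit as $T\to\infty$.

**Lemma II.1.** *There are coefficients $\beta_{v,\tau}\ge0$ such that the average payout of any schedule over its first $T$ steps is $\sum_v\sum_{\tau\le\Delta}\beta_{v,\tau}\,p_T(v,\tau)$.*

*Proof.* Put $\beta_{v,\tau}=2H_v(\tau)-H_v(\tau-1)-H_v(\tau+1)$. Then $H_v(t)=\sum_\tau\beta_{v,\tau}\min\{t,\tau\}$. A pull after delay $t$ is the first pull of $v$ in exactly $\min\{t,\tau\}$ of the windows. ∎

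**Proposition II.2.** *Unless P = NP, the problem has no PTAS.*

*Proof.* For some $\varepsilon>0$, it is NP-hard to distinguish $\{1,2\}$-metrics with a tour of length $n$ from those with no tour shorter than $(1+\varepsilon)n$ [21, 3]. Take $H_v(t)=\min\{t,n\}$. The value is then the average number of distinct arms in a window of $n$ steps, so $\mathrm{OPT}=n$ in the first case. A window with $k$ distinct arms yields a tour of length at most $n+1+2(n-k)$. Hence $\mathrm{OPT}\le n-(\varepsilon n-1)/2$ in the second case. ∎

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

## III. Cut Relaxation

A *profile* is a pair of nonnegative vectors, $\mu$ on arms and $x$ on unordered pairs of arms, with $\mu(V)\le1$ and $\sum_e x_e\,d(e)\le1$. It determines $\kappa$ by (1).

**Lemma III.1.** *For every schedule and horizon $T$, some profile satisfies $p_T(v,\tau)\le\kappa(v,\tau)$ for all $v$ and $\tau$.*

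*Proof.* Let the position at time $t$ be the arm pulled most recently. Before the first pull, let it be the arm that will be pulled first. Let $\mu$ be the distribution of the position over $[1,T]$, and let $Tx_e$ count the changes of position along $e$. This is a profile.

Fix $Z\ni v$. If a window contains a pull of $v$, the position either starts in $Z$ or enters $Z$ during the window. There are $T\mu(Z)$ windows of the first kind and at most $\tau Tx(\delta Z)$ of the second. ∎

**Theorem III.2.** *There is an absolute constant $\alpha>0$ with the following property. Given a metric, a rational profile and $\Delta$, one can compute a periodic schedule with*

$$p(v,\tau)\ge\alpha\,\kappa(v,\tau)\qquad\text{for all }v\in V,\ 1\le\tau\le\Delta.$$

*The expected running time is polynomial in $\Delta$ and the input size. The schedule is output as a list of closed walks, with repetition counts and idle times in binary.*

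We first draw the consequences.

**Theorem III.3.** *In the model of §II, a periodic schedule of value at least $\alpha\,\mathrm{OPT}$ can be computed in expected polynomial time.*

*Proof.* The quantity $\kappa(v,\tau)$ is the maximum flow into $v$ when each arm $u$ can supply $\mu(u)$ and each pair $e$ has capacity $\tau x_e$. So maximizing $\sum\beta_{v,\tau}\kappa(v,\tau)$ over profiles is a linear program of polynomial size. By Lemmas II.1 and III.1, its value is at least OPT. Apply Theorem III.2 to an optimal profile. ∎

**Corollary III.4.** *Each of the following has a randomized constant-factor approximation in symmetric metrics, in expected time polynomial in the input size, $\Delta$ and $k$.*

1. *The problem of §II with $k$ agents, where simultaneous pulls of an arm count once.*
2. *The game in which $k$ patrollers choose random schedules, an attacker chooses an arm $v$ and a start time without observing them, and the patrollers maximize the probability of pulling $v$ within $\tau_v\le\Delta$ steps.*
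3. *The one-agent problem with blocking payouts $H_v(t)=a_v\mathbf 1[t\ge\tau_v]$, where $a_v\ge0$ and $\tau_v\le\Delta$.*

*Proof.* Average the profiles of the agents, also averaging over any randomness. By Lemma III.1 and a union bound, the agents together hit at most a fraction $\min\{1,k\kappa(v,\tau)\}$ of the windows. The resulting upper bound for item 1 or item 2 is again maximized by a linear program. Run $k$ copies of the schedule from Theorem III.2, with independent uniform shifts. Each window is hit with probability $1-(1-p(v,\tau))^k=\Omega(\min\{1,k\kappa(v,\tau)\})$.

For item 3, solve the instance with the larger payouts $a_v\min\{t,\tau_v\}/\tau_v$. Then greedily retain pulls of $v$ that are at least $\tau_v$ apart. Every pull is retained or comes less than $\tau_v$ after a retained pull. So the retained pulls have frequency at least $p(v,\tau_v)/(2\tau_v)$. ∎

To prove Theorem III.2, we pass to an unweighted multigraph. Let $M=n^3\Delta$. Round each $x_e$ down to a multiple of $1/M$, which lowers each $\tau x(\delta Z)$ by at most $1/n$. Replace every pair $e$ that remains positive by a path of $d(e)$ unit edges, each of multiplicity $Mx_e$. Call the result $G$. It has at most $M$ edges, and distances between arms in $G$ are at least those in $d$.

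Give each arm the *mass* $m(v)=M(\mu(v)+1/n)$, and give other vertices mass 0. The total mass is at most $2M$. With $\kappa$ still referring to the original profile,

$$\min_{Z\ni v}\ \{m(Z)+\tau|\delta_G Z|\}\ \ge\ M\max\{\kappa(v,\tau),1/n\}.\tag{2}$$

From now on, distances and closed balls $B(u,r)$ are taken in $G$. Each edge traversal and each pull takes one step. For a pair $(v,\tau)$, a step of a walk is *covered* if the same walk pulls $v$ fewer than $\tau$ steps away from it.

**Proposition III.5.** *For a number $P$ depending only on $M$, one can sample in expected polynomial time a list of closed walks with pulls such that:*

*(a) their expected total duration is $O(MP)$;*

*(b) for each $v\in V$ and $\tau\le\Delta$, with probability $\Omega(1)$ there are $\Omega(MP\kappa(v,\tau))$ covered steps.*

*Proof of Theorem III.2.* Let $c_0$ be the probability bound in (b). Call a sample *short* if its duration is at most $2/c_0$ times the bound in (a). For each pair $(v,\tau)$, a sample is short and satisfies (b) with probability at least $c_0/2$. Draw $O(\log(2n\Delta))$ independent samples. By a Chernoff bound, with probability at least $1/2$ every pair has this outcome in at least a fraction $c_0/4$ of them. This condition can be checked, so we repeat until it holds.

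Keep the short samples. Traverse each of their closed walks $d_{\max}$ times, and idle for $d_{\max}$ steps before the next one. Repeated cyclically, this is a feasible schedule, and idling takes at most half of its time. A fraction $\Omega(\kappa(v,\tau))$ of its steps are covered. Each covered step begins or ends a window of length $\tau$ that contains a pull of $v$. So $p(v,\tau)$ is at least half that fraction. ∎

The next two sections prove Proposition III.5.

## IV. A Tree of Flows

Put $K=100$ and $s_\ell=K^\ell$. We use levels $0,\dots,\Lambda$, where $\Lambda\ge4$ is the least even integer with $s_{\Lambda-3}\ge M$. Odd levels will capture flow and even levels will capture mass.

For odd $\ell$, let

$$F_\ell(u)=\min\{|\delta Z|:\ u\in Z\subseteq B(u,K^{\ell-2})\}.$$

This is nonincreasing in $\ell$, with $F_1(u)=\deg u$ and $F_{\Lambda-1}(u)=0$.

At level $\ell\ge1$, the *priority* of $u$ is $F_\ell(u)$ if $\ell$ is odd, and $m(B(u,s_\ell/2))$ if $\ell$ is even. Scan the vertices in decreasing order of priority. Make a vertex a *leader* if no earlier leader is within distance $3s_\ell$. Leaders of one level are more than $3s_\ell$ apart. Each vertex $u$ has a leader $\mathrm{lead}_\ell(u)$ within distance $3s_\ell$ whose priority is at least its own.

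### Bundles

**Definition IV.1.** *A* bundle *with center $z$ and depth $t$ is a multiset of closed walks from $z$, called* strands*. Each strand has length at most $24t$ and has $t$ marked positions. For some integer $a$ common to the bundle, the $i$th mark along every strand is at distance $a+i$ from $z$.*

Let $t_1=1$, and let $t_\ell=K^{\ell-2}/2$ for odd $\ell\ge3$.

**Lemma IV.2.** *In polynomial time, we can give each leader $z$ of each odd level $\ell$ a bundle with center $z$, depth $t_\ell$, at least $F_\ell(z)/4$ strands, and all marks in $B(z,s_\ell)$. Moreover, there are weights $\omega(u)$ of total at most $10M$ such that no single bundle has more than $\omega(u)$ marks at any vertex $u$.*

*Proof.* At level 1, take $\deg z$ strands of length zero. For the other levels, write $\rho=K^{\ell-2}$ and $F=F_\ell(z)$ when treating a leader $z$. By Menger's theorem, there are $F$ edge-disjoint paths inside $B(z,\rho)$ from $z$ to vertices at distance $\rho$. These paths may be long. We first combine the paths of all levels into one family of walks, and then shorten them.

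*First pass.* Treat the levels from high to low, starting with an empty family. Each step of a walk is *real* or *virtual*, and the real steps will always use distinct edges of $G$. The endpoints of a walk never change.

A *passage* at $z$ is a maximal subwalk inside $B(z,2\rho)$ that meets $B(z,\rho)$. Any walk meeting this ball was added at a higher level, so its endpoints are more than $4\rho$ apart. Hence every passage reaches distance $2\rho$ from $z$.

If there are at least $F/4$ passages, do nothing. Otherwise, in each passage, replace the part between its first and last vertices in $B(z,\rho)$ by a shortest path of virtual steps. This adds at most $(F/4)(2\rho)=F\rho/2$ virtual steps and frees all edges inside $B(z,\rho)$. Then add the $F$ Menger paths as real walks.

Let $\Pi$ be the sum of $F\rho$ over all additions. It equals the sum of the distances between the endpoints of the walks. The final total length is therefore at least $\Pi$, and it is at most $M+\Pi/2$. So it is at most $2M$.

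Just after $z$ is treated, the family has at least $F/4$ step-disjoint subwalks running between distances $a$ and $a+\rho$ from $z$, for a common $a\in\{0,\rho\}$. Call these the *crossings* of $z$.

*Second pass.* Treat the levels from low to high. We claim that when $z$ is treated, there are still at least $F/4$ step-disjoint subwalks inside $B(z,2\rho)$ running between distances $a+\rho/4$ and $a+3\rho/4$. Replace each of these that is longer than $8\rho$ by a shortest path, which has length at most $4\rho$.

Take a copy of each resulting subwalk and orient it outward. Mark its first vertex at each distance $a+\rho/4+i$, for $1\le i\le\rho/2$. Join both ends to $z$ by shortest paths. The copies have length at most $11\rho$ and form the required bundle.

To prove the claim, follow the endpoints of the crossings. When a replacement removes such an endpoint, move it to the start of the replaced part. This preserves the order of the endpoints along each walk. Between the two treatments of $z$, only lower levels affect them. At a level with parameter $\rho'$, the parts replaced in one pass are step-disjoint and have diameter at most $4\rho'$. So each endpoint moves by at most $8\sum\rho'\le8\rho/(K^2-1)\le\rho/4$. Between the displaced endpoints of each crossing, choose a minimal subwalk joining the two required distances. This proves the claim.

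Each replacement in the second pass shortens the family by at least the number of steps it creates. So at most $4M$ steps ever exist during that pass. The marks of one bundle are ends of distinct such steps. Let $\omega(u)$ be $\deg u$ plus the number of these steps incident to $u$. The total is at most $2M+8M$. ∎

### Cells and hubs

We build nested partitions of the vertices into *cells*. Level-0 cells are singletons. At an odd level, every leader is *active*. At an even level, each leader is active independently with probability $1/2$. Level-$\ell$ cells are formed from level-$(\ell-1)$ cells as follows.

1. A cell that meets $B(z,s_\ell)$, for an active leader $z$, joins $z$.
2. Any other cell joins the active leader of highest priority within distance $4s_\ell$ of it. If there is none, it stays alone.

The cells joining one leader are merged. By induction, level-$\ell$ cells have diameter at most $10s_\ell$. In particular, the leader in rule 1 is unique, and the cell of an active leader $z$ contains $B(z,s_\ell)$. At an odd level, no cell stays alone.

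An odd-level cell takes the bundle of its leader. A cell of even level $\ell\ge2$ takes, among the bundles of its children, one with the most strands; we put $t_\ell=t_{\ell-1}$. Let $N(Q)$ be the number of strands in the bundle of a level-$\ell$ cell $Q$. Let $W(Q)=N(Q)t_\ell$ be its number of marks, all of which lie in $Q$. Note that

$$s_\ell/(2K^3)\le t_\ell\le s_\ell.\tag{3}$$

We now select cells called *hubs*, working from level $\Lambda$ down to level 1. Every top-level cell is a hub. For a lower cell $Q$, let $A$ be the lowest hub above it. Make $Q$ a hub if the bundle of $A$ has fewer than $W(Q)/2$ marks in $Q$. Write $\mathrm{hub}(Q)$ for the lowest hub at or above $Q$.

**Lemma IV.3.** *The hubs satisfy $\sum_A W(A)\le20M$. For each cell $Q$ of level $\ell\ge1$, there is an index $i$ such that at least $W(Q)/(22s_\ell)$ strands of $\mathrm{hub}(Q)$ have their $i$th mark in $Q$.*

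*Proof.* Let $\Phi_\ell$ be the sum, over level-$\ell$ cells $Q$, of the number of marks of $\mathrm{hub}(Q)$ in $Q$. At the top level, this is the sum of $W$ over the top hubs. On descending one level, each new hub $Q$ raises the sum by at least $W(Q)/2$, and other cells leave it unchanged. Since $\Phi_1\le\sum_u\omega(u)\le10M$, the first statement follows.

The bundle of $\mathrm{hub}(Q)$ has at least $W(Q)/2$ marks in $Q$. Their distances from its center take at most $10s_\ell+1\le11s_\ell$ values. The distance determines the index, which gives the second statement. ∎

### The tree

A *leaf* is the level-0 cell of an arm $v$; we give it center $v$ and put $W(\{v\})=\deg v$. A *node* is a leaf or a hub. Write $\ell(c)$ for the level of a node $c$ and $z_c$ for its center.

For a cell $Q$ of level $\ell<\Lambda$, define a cell $\mathrm{next}(Q)$ of level $\ell+1$. If $Q$ is not a node, it is the cell containing $Q$. If $Q$ is a node, it is a cell maximizing $N$ among those whose distance from $Q$ is at most

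- $4s_{\ell+1}$, if $\ell+1$ is odd;
- $18s_\ell$, if $\ell+1$ is even.

Starting from an arm $u$ and applying $\mathrm{next}$ gives a *chain* $Q_0(u),\dots,Q_\Lambda(u)$. By induction,

$$Q_\ell(u)\subseteq B(u,15s_\ell).\tag{4}$$

The *parent* of a node $c$ is $\mathrm{hub}(\mathrm{next}(c))$. This defines a forest, in which the ancestors of a leaf are exactly the nodes on its chain. Discard nodes with no leaf below them. Let $m_c$ be the total mass of the leaves in the subtree of $c$.

Put $\eta=1/s_\Lambda$. Define two rates, the second for non-root nodes only:

$$g_c=\frac{W(c)}{s_{\ell(c)}}+\eta,\qquad r_c=\frac{\min\{W(c),W(\mathrm{next}(c))\}}{22\,s_{\ell(c)+1}}+\frac\eta2 .$$

Roughly, $g_c$ is the rate at which $c$ can afford trips across its cell, and $r_c$ is the rate at which its parent will visit it. There are at most $n(\Lambda+1)=O(M)$ nodes. So Lemma IV.3 and (3) give, for each node $c$ with parent $A$,

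$$r_c\le g_c/2,\qquad r_c\le2K^3g_A,\qquad \sum_{c'} g_{c'}s_{\ell(c')}=O(M).\tag{5}$$

The next lemma transfers the cut bound to the forest.

**Lemma IV.4.** *Fix an arm $v$ and a length $\tau$. Define $\lambda$ by $2\lambda\tau=\min_{Z\ni v}\{m(Z)+\tau|\delta Z|\}$, and suppose $\deg v\ge\lambda$. With probability at least $1/4$, the leaf $v$ has a hub ancestor $A$ such that $m_A\ge\lambda\tau$, and every node $c\ne A$ on the path from $v$ to $A$ has $r_c=\Omega(\lambda)$.*

*Proof.* Let $\ell$ be the largest odd level with $F_\ell(v)\ge\lambda$, and put $L=\ell+1$. These levels do not depend on the random choices. Let $A$ be the first node of level at least $L$ on the chain of $v$.

*Rates.* Let $c$ be a node of level $i<L$ on this chain. If $i+1$ is odd, then $\mathrm{lead}_{i+1}(v)$ is within $4s_{i+1}$ of $c$, by (4). If $i+1$ is even, then $\mathrm{lead}_i(v)$ is within $18s_i$ of $c$. In either case, the level-$(i+1)$ cell containing that leader is a candidate for $\mathrm{next}(c)$, and its bundle has at least $\lambda/4$ strands. Hence

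$$N(\mathrm{next}(c))\ge\lambda/4 .$$

By (3) and Lemma IV.3, the parent of $c$ has $\Omega(\lambda)$ strands. This bound is derived afresh at every node, so the constants do not accumulate. Together with $\deg v\ge\lambda$, it shows that every such $c$ has $W(c)=\Omega(\lambda s_i)$. Therefore $r_c=\Omega(\lambda)$.

*Mass.* Since $F_{\ell+2}(v)<\lambda$, some $Z\subseteq B(v,s_\ell)$ containing $v$ has $|\delta Z|<\lambda$. By the definition of $\lambda$, we have $m(Z)\ge\lambda\tau$. So $v$ has priority at least $\lambda\tau$ at level $L$.

At most one level-$L$ leader lies within $1.5s_L$ of $v$. With probability at least $1/4$, the leader $\mathrm{lead}_L(v)$ is active and no other leader within $1.5s_L$ of $v$ is active. Assume this event.

For every arm $u$, the cell $Q_L(u)$ contains a vertex within $15s_\ell+18s_\ell=0.33s_L$ of $u$. Take such a vertex for $v$, and consider its level-$\ell$ cell. That cell lies within $0.43s_L$ of $v$, so rule 1 can assign it only to $\mathrm{lead}_L(v)$. Under rule 2, $\mathrm{lead}_L(v)$ is a candidate. Thus $Q_L(v)$ is the cell of an active leader $z$ with $m(B(z,s_L/2))\ge\lambda\tau$.

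For each arm $u\in B(z,s_L/2)$, the cell $Q_L(u)$ meets $B(z,s_L)$, so it equals $Q_L(v)$. The two chains agree from there on. Hence $u$ is a descendant of $A$, and $m_A\ge\lambda\tau$. ∎

## V. Rounding the Tree

Fix the forest. We plan along an auxiliary interval $[0,P)$, where $P$ is the least power of 2 that is at least $2/\eta$. Each dyadic subinterval will correspond to a closed walk, whose real duration is random.

Define, from the roots downward,

$$\sigma_A=\frac{m_A}{g_A}\ \text{ for a root } A,\qquad \sigma_c=\min\Big\{\frac{m_c}{g_c},\frac{\sigma_A}4\Big\}\ \text{ for a child $c$ of $A$}.$$

A root has $w_A=P$. For a child $c$ of $A$, let $w_c$ be the largest power of 2, with negative exponents allowed, that is at most $\min\{1/r_c,\sigma_A/m_c\}$. Then $w_c\le P$. The dyadic intervals of length $w_c$ are the *slots* of $c$. By (5),

$$\sigma_c\le m_cw_c\le\sigma_A.\tag{6}$$

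The first inequality also holds for roots. Scales shrink by a factor of at least $K$ per generation, so

$$\sum_c\frac{m_c\,s_{\ell(c)}}{\sigma_c}\le\sum_A g_As_{\ell(A)}\sum_{k\ge0}(4/K)^k=O(M).\tag{7}$$

Here we bounded $1/\sigma_c$ by the sum of $4^kg_A/m_A$ over its $k$th ancestors $A$, for $k\ge0$. We also used that the $k$th descendants of $A$ have total mass at most $m_A$.

Each hub will visit each of its children exactly once per slot of that child.

### The flow of a hub

Fix a hub $A$ and take $2P$ copies of each of its strands. For each child $c$, let $i(c)$ be the index given by Lemma IV.3 for $\mathrm{next}(c)$. At least $P(2r_c-\eta)$ copies have their $i(c)$th mark in $\mathrm{next}(c)$.

Choose $\min\{P/w_c,\lceil P(2r_c-\eta)\rceil\}$ of these copies. In each, insert a round trip from that mark to $z_c$, called a *visit* to $c$. If there are fewer than $P/w_c$ visits, supply the rest by separate round trips from $z_A$. Since $1/w_c\le2r_c+2m_c/\sigma_A$, there are at most $P(\eta+2m_c/\sigma_A)$ separate trips.

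Order the children by $i(c)$, breaking ties in a fixed way. Every copy makes its visits in this order. Form a directed multigraph whose vertices are $A$ and its children, and whose arcs are the walk segments between consecutive visits or ends of walks. It has two properties:

- each child $c$ has in-degree and out-degree exactly $P/w_c$;
- every directed cycle passes through $A$.

We bound the total length over all hubs. The strands of $A$ cost $O(PW(A))$. The insertions for $c$ cost $O(Pr_cs_{\ell(c)+1})$. The separate trips for $c$ cost $O(P+Pm_cs_{\ell(A)}/\sigma_A)$. By (5) and (7), the total is $O(MP)$.

### Random halving

Assign this multigraph to $[0,P)$, and split it recursively among dyadic intervals. Write $q(I)=m_A|I|/\sigma_A$. We maintain that the graph of $I$ is balanced, that all its directed cycles pass through $A$, and that every child with $w_c\le|I|$ has exactly $|I|/w_c$ visits in it.

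When $|I|=w_c$, the child $c$ has one incoming and one outgoing arc. Merge them, and record the visit as a *token* of weight $m_cw_c$ on the merged arc. All children that remain vertices have even in-degree. Split $I$ as follows.

1. At each remaining child, pair up the incoming arcs and pair up the outgoing arcs.
2. If $q(I)\ge1$, select each token independently with probability equal to its weight divided by $\sigma_A\sqrt{q(I)}$. This is at most 1, by (6). Just after each selected token, insert a round trip to $z_A$. This breaks the arc into one that ends at $A$ and one that starts there. The pairings at the original ends are kept.
3. The pairings link the arcs into paths and even cycles. Color each component with two colors so that paired arcs differ, choosing between the two colorings independently and uniformly. Give one color to each half of $I$.

The invariants are preserved. Stop at the first length for which $q(I)<1$ and all children have become tokens. Every arc is then a closed walk from $z_A$. Each slot of a child has exactly one token, and this token lies in a uniformly random final interval within the slot. Different hubs use independent randomness.

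We assemble walks from the leaves upward. For a leaf $v$ and a slot $I$, the walk $\mathcal T_v(I)$ pulls $v$ exactly $\lceil m_vw_v\rceil$ times. For a hub $A$ and a dyadic interval $I$ at least as long as its final intervals, $\mathcal T_A(I)$ concatenates the closed walks of the final intervals in $I$, in order. Each token is replaced by $\mathcal T_c(I')$, where $c$ is its child and $I'$ its slot.

The output is the list of walks $\mathcal T_A([0,P))$ over the roots $A$. The walk of every slot of every node occurs in it exactly once, as a contiguous block.

### Analysis

For a leaf, define the *load* $D_v(I)=m_v|I|$. For a hub, let $D_A(I)$ be the sum of the loads of the leaf slots that occur in $\mathcal T_A(I)$. The duration of that walk is at least $D_A(I)$.

**Lemma V.1.** *If $A$ is a hub and $I$ is a dyadic interval with $m_A|I|\ge\sigma_A$, then*

$$\mathbb E D_A(I)=m_A|I|,\qquad \operatorname{Var}D_A(I)\le16\,\sigma_A^{1/2}(m_A|I|)^{3/2}.$$

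*In particular, $D_A(I)\ge m_A|I|/2$ with probability at least $1/68$.*

*Proof.* Write $\sigma=\sigma_A$. Let $Y(I)$ be the sum of $m_cw_c$ over all visits and tokens in the graph of $I$. At $[0,P)$ it equals $m_AP$. For a half $J$ of $I$, we have $Y(J)=(Y(I)+\xi)/2$, where $\xi$ is the difference in token weight between the two halves. Given everything before the coloring, $\xi$ has mean zero. So $\mathbb EY(I)=m_A|I|$ for all $I$.

Suppose $q=q(I)\ge1$. Before step 2, each component lists its tokens in a linear or cyclic order, and step 2 cuts that order at the selected tokens. Start at a token and scan in one direction, up to and including the first selected token. If the successive selection probabilities are $\pi_1,\pi_2,\dots$, the expected weight scanned is

$$\sigma\sqrt q\sum_k\pi_k\prod_{j<k}(1-\pi_j)\le\sigma\sqrt q.$$

The starting token has weight at most $\sigma$. So its component after step 2 has expected weight at most $3\sigma\sqrt q$.

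The components are colored independently. Hence $\mathbb E\xi^2$ is at most the expected sum of their squared weights, which is at most $3\sigma\sqrt q\cdot\mathbb EY(I)=3\sigma^2q^{3/2}$. It follows that

$$\operatorname{Var}Y(J)\le\tfrac14\big(\operatorname{Var}Y(I)+3\sigma^2q(I)^{3/2}\big).$$

Since $q(I)=2q(J)$ and $11\cdot2^{3/2}/4<8$, induction from $[0,P)$ downward gives

$$\operatorname{Var}Y(I)\le8\sigma^2q(I)^{3/2}=8\sigma^{1/2}(m_A|I|)^{3/2}\quad\text{when }q(I)\ge1.\tag{8}$$

Now use induction on the forest; leaf loads have variance zero. Condition on the halving at $A$. The children then contribute independently to $D_A(I)$, and the conditional mean is $Y(I)$. There are two kinds of children, and the induction hypothesis applies to both by (6).

- A child with $w_c\le|I|$ contributes $D_c(I)$. Its variance is at most $16\sigma_c^{1/2}(m_c|I|)^{3/2}$.
- A child with $w_c>|I|$ contributes the load of one slot if that slot's token is in $I$, which has probability $|I|/w_c$. Its expected conditional variance is at most $16\sigma_c^{1/2}\,m_c|I|\,(m_cw_c)^{1/2}$.

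We have $\sigma_c\le\sigma/4$ and $m_cw_c\le\sigma\le m_A|I|$. So either bound is at most $8\sigma^{1/2}\,m_c|I|\,(m_A|I|)^{1/2}$. Summing over the children and adding (8) proves the variance bound.

Finally, $\mathbb ED_A(I)^2\le17(m_A|I|)^2$. The last statement follows from the Paley–Zygmund inequality. ∎

*Proof of Proposition III.5.* For (a), the flows have total length $O(MP)$. At a hub $A$, step 2 selects at most $\sqrt{q(I)}$ tokens of $I$ in expectation, at a cost of $O(s_{\ell(A)})$ each. There are $Pm_A/(\sigma_Aq)$ intervals with a given value $q\ge1$, and these values form a geometric sequence. So the expected added length is $O(Pm_As_{\ell(A)}/\sigma_A)$, which sums to $O(MP)$ by (7). The number of pulls is at most $\sum_v(m_vP+P/w_v)$, which is $O(MP)$ by (5) and (7).

We have $P=O(M)$, and each $1/w_c$ and each $m_A/\sigma_A$ is $O(M)$. So there are polynomially many intervals, and the expected running time is polynomial.

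For (b), fix $(v,\tau)$ and define $\lambda$ as in Lemma IV.4. By (2), $\lambda\tau\ge M\kappa(v,\tau)/2$ and $\lambda\ge1/2$. It suffices to cover $\Omega(P\lambda\tau)$ steps.

If $\deg v<\lambda$, the set $Z=\{v\}$ shows that $m(v)\ge\lambda\tau$. The pulls of $v$ then cover at least $P\lambda\tau$ steps.

Otherwise, condition on a forest for which the conclusion of Lemma IV.4 holds, and let $A$ be the hub it provides. Let $h$ be the maximum of $2/\lambda$ and the slot lengths of the nodes below $A$ on the path from $v$. Then $h=O(1/\lambda)$ and $h\le P$. Let $S$ be the first node at or above $A$ with $w_S\ge h$. We have $m_S\ge\lambda\tau$, and every node below $S$ on this path has slot length at most $h$.

Let $c$ be the child of $S$ on the path. Since $w_c\le h$, either $\sigma_S/m_c\le2h$ or $1/r_c\le2h$. In the first case, $\sigma_S/m_S\le2h$. In the second, (5) gives $\sigma_S/m_S\le1/g_S\le4K^3h$.

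Let $f$ be the least power of 2 that is at least $\max\{h,\sigma_S/m_S\}$. Then $f=O(1/\lambda)$, and $f\le w_S$ by (6).

Consider the $P/f$ dyadic intervals $J$ of length $f$. The walks $\mathcal T_S(J)$ are disjoint contiguous blocks of the output. Each contains a pull of $v$, because all slots below $S$ on the path have length at most $f$. By Lemma V.1, with probability at least $1/68$ a given block has duration at least $m_Sf/2\ge\tau$. Such a block contains at least $\tau$ covered steps.

The expected fraction of such blocks is at least $1/68$, so the fraction is at least $1/136$ with probability at least $1/136$. In that event, $\Omega(P\tau/f)=\Omega(P\lambda\tau)$ steps are covered. ∎

This completes the proof of Theorem III.2.

## VI. Learning Results

Suppose now that $d$, $\Delta$ and the horizon $T\ge2$ are known, but the functions $H_v$ are not. Given the past, a pull of $v$ after delay $t$ returns a fresh sample from a distribution on $[0,\Delta]$ that depends only on $(v,t)$ and has mean $H_v(t)$.

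**Theorem VI.1.** *In this setting, an algorithm running in expected time polynomial in $\Delta$, $T$ and the size of the metric earns expected total payout at least*

$$\frac\alpha3\,T\cdot\mathrm{OPT}-O\Big(\Delta^2\sqrt{nT\log(n\Delta T)}\Big)-\mathrm{poly}(n,\Delta)\,d_{\max}.$$

*Proof.* Collect $R$ samples for each arm and each delay $t\le\Delta$. This takes $O(Rn\Delta^2+nd_{\max})$ steps. By Bernstein's inequality, with probability at least $1-1/T$ all empirical means satisfy $|\hat H_v(t)-H_v(t)|\le H_v(t)/2+\epsilon$, where $\epsilon=O(\Delta\log(n\Delta T)/R)$.

Put $\hat H_v(0)=0$, and let $\tilde H_v$ be the least concave nondecreasing majorant of $\hat H_v$. This is the ironing idea of [13]. Since $3H_v/2+\epsilon$ is itself such a majorant,

$$H_v/2-\epsilon\le\tilde H_v\le3H_v/2+\epsilon.$$

Apply Theorem III.3 to $\tilde H$ and follow the resulting schedule. There is at most one pull per step, so its true value is at least $(\alpha/3)\mathrm{OPT}-O(\epsilon)$.

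The period is at most $\mathrm{poly}(n,\Delta)\,d_{\max}$. So starting the schedule and leaving its last period incomplete cost at most the last term of the bound. Since $\mathrm{OPT}\le\Delta$, the other losses are $O(Rn\Delta^3+\epsilon T)$, up to that same term. Take $R=\big\lceil\sqrt{T\log(n\Delta T)/(n\Delta^2)}\,\big\rceil$. ∎
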